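\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Contracts for Effort-Averse Gaussian Sensors\\ under a Hard Budget and Bounded Fines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central planner averages the measurements of $n$ sensors whose hidden efforts determine their precision, and it never learns the measured variable. The quadratic contract of Farokhi, Shames, and Cantoni attains a given mean square error with the least expected budget. However, it can overspend that budget and, under Gaussian noise, its fines are unbounded. Here, the budget must hold for every realization and no payment may fall below a given floor. The sensors are identical, the noise is Gaussian, the cost $c$ of precision $\tau$ and the product $\tau c'(\tau)$ are convex, and the target mean square error is attainable and at most a quarter of that obtained without effort. The least budget is determined exactly, for every $n\geq2$ and every floor, over all contracts and all individually rational pure equilibria, symmetric or not. It is attained by a base payment and a single prize for the measurement closest to the average, provided that it is close enough. The optimal expected budget can be met with certainty if and only if $n\geq3$ and the floor does not exceed an explicit threshold. For heterogeneous Gaussian sensors with convex costs, the least budget for any given effort profile is found when the floor covers the cost of zero effort.
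\end{abstract}

\section{Introduction}
Crowd-sensing platforms pay participants for measurements whose quality depends on unobserved effort. When the true value of the measured variable is never revealed, such payments can only rest on comparisons between the participants. Farokhi, Shames, and Cantoni~\cite{FSC,FSC2} showed that penalizing the squared distance of each measurement from the average suffices. For identical sensors satisfying a curvature condition, their contract achieves a prescribed estimation error at an expected budget equal to the total cost of the effort. In practice, however, a platform often holds a fixed sum of money and can collect only limited fines, or none. The quadratic contract respects neither restriction. Its realized expenditure fluctuates around the budget and, if the noise is unbounded, so are its fines.

Suppose instead that the total payment may never exceed $\beta$ and that no sensor may ever receive less than $\ell$. This paper determines the least such $\beta$ for a target mean square error $\epsilon$ and identical Gaussian sensors. Let $c(\tau)$ be the cost of precision $\tau$, and set $\tau^*=1/(n\epsilon)$, $k=c(\tau^*)-\ell$, and $b=2n\tau^*c'(\tau^*)/(n-1)$. Let $T$ be the smallest absolute standardized deviation from the mean in a Gaussian sample of size $n$. If $c$ and $\tau c'(\tau)$ are convex and $\tau^*$ is attainable and at least four times the zero-effort precision, the answer is
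\begin{align}\label{eqn:main}
\beta^*=n\ell+n\sup_{t\geq1}\frac{b+(t^2-1)k}{\E\{(t^2-T^2)_+\}},
\end{align}
where $z_+=\max(z,0)$. It is attained by a contest in which the measurement closest to the average wins. For $n\geq3$ and $\ell\leq c(\tau^*)-b/(1-\E\{T^2\})$, formula~\eqref{eqn:main} reduces to the budget $nc(\tau^*)$ of~\cite{FSC}, which is then spent exactly in every realization. In all other cases, strictly more is needed. The lower bound covers every measurable contract and every individually rational pure equilibrium, including those with unequal efforts or idle sensors. These guarantees use stronger assumptions on the noise and the costs than~\cite{FSC}, and the efforts form an equilibrium rather than dominant strategies. It is shown that, once payments are bounded, some assumption on the noise beyond its variance is necessary and dominant strategies are impossible.

Payments to strategic data sources have been studied in several forms. In~\cite{CDP}, quadratic penalties implement the optimal efforts of heterogeneous workers, at cost and in dominant strategies, for a broad class of estimators. In~\cite{CGGH,CCK}, the sources may also misreport. In~\cite{DKPV}, quadratic penalties are redistributed among the participants so that the transfers sum to zero. None of these contracts bounds the fines. In~\cite{Azrieli}, the least costly contract is characterized for experts who monitor each other. In~\cite{Wu}, a single agent controls the precision of a signal under limited liability and a hard budget. A fixed prize for a sufficiently accurate report is shown to be optimal for a class of noise laws that includes the Gaussian. There, the report is compared with the state or with the principal's own signal, and the budget is not shared.

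The closest work concerns contests. Following the likelihood-ratio principle of~\cite{Holmstrom}, it is shown in~\cite{Kirkegaard} that a fixed prize is best assigned to the contestant with the highest weighted likelihood ratio, and withheld if all the ratios are negative. Tournaments with such a minimum standard are analysed in~\cite{DRZ}. This principle, and the cutoff rule of~\cite{Wu}, underlie the contract proposed below. In those contests, performances are independent given the efforts. Here, the only usable statistics are residuals, which are linearly dependent and whose joint law changes with the allocation of effort. Global optimality of the equilibrium efforts is proved rather than assumed, and the participation constraints are allowed to bind.

The main difficulty is to exclude unequal allocations of effort. This requires comparing the minimum modulus of correlated Gaussian variables with its counterpart for the regular simplex. The conjecture of~\cite{Litvak} that the simplex is extremal among all correlation matrices was disproved in~\cite{Kunisky}. A penalized comparison for residual vectors is proved here, for every $n$, and its penalty is covered by the extra incentives that unequal efforts require.

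The problem is stated in Section~\ref{sec:problem}. The contract and the matching lower bound are derived in Section~\ref{sec:results}. Section~\ref{sec:example} contains an example and Section~\ref{sec:conclusions} concludes the paper.

\section{Problem Formulation}\label{sec:problem}
As in~\cite{FSC}, each of $n\geq2$ sensors chooses an effort $a_i\geq0$ and reports $y_i=x+w_i$, where $x\in\mathbb{R}$ is unknown and $w_i$ has mean zero and variance $\eta_i(a_i)$. Its payoff is $\alpha_i\E\{\pi_i(y)\}-f_i(a_i)$, where $\pi:\mathbb{R}^n\to\mathbb{R}^n$ is the contract and $\alpha_i>0$. The mapping $\eta_i$ is continuous and strictly decreasing, and $f_i$ is strictly increasing.

It is convenient to let sensor $i$ choose its precision $\tau_i=1/\eta_i(a_i)$. This ranges over an interval $\mathcal{T}_i=[\tau_i^0,\tau_i^\infty)$ with $\tau_i^0=1/\eta_i(0)$. In monetary units, the payoff becomes $\E\{\pi_i(y)\}-c_i(\tau_i)$, where
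\begin{align*}
c_i(\tau)=f_i(\eta_i^{-1}(1/\tau))/\alpha_i .
\end{align*}
A sensor is \emph{idle} if $\tau_i=\tau_i^0$ and \emph{active} otherwise. The game is \emph{symmetric} if $c_i=c$ and $\mathcal{T}_i=\mathcal{T}=[\tau^0,\tau^\infty)$ for all $i$. This places no restriction on the contract. The following two assumptions are in force unless stated otherwise.

\begin{assumption}\label{asm:gauss}
The noises $w_1,\dots,w_n$ are independent and Gaussian.
\end{assumption}

\begin{assumption}\label{asm:convex}
Each $c_i$ is convex and twice continuously differentiable.
\end{assumption}

\begin{definition}[Admissible Contract]
A Borel mapping $\pi$ is $(\ell,\beta)$-admissible if $\pi_i(y)\geq\ell$ for all $i$ and $\sum_i\pi_i(y)\leq\beta$, for every $y\in\mathbb{R}^n$.
\end{definition}

\begin{definition}[Contract Equilibrium]
A profile $(\tau_i)_{i=1}^n$ is an equilibrium if, for every $x$, each $\tau_i$ maximizes the payoff of sensor $i$ given the other precisions. It is individually rational if the resulting payoffs are non-negative for every $x$.
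\end{definition}

The quantifier over $x$ reflects that efforts are chosen without knowledge of $x$. It is immaterial for contracts that depend only on differences of measurements, such as that of~\cite{FSC}. Randomized contracts are covered by taking the mean payment given $y$.

The planner uses $\hat{x}=(y_1+\dots+y_n)/n$, for which
\begin{align*}
\E\{(x-\hat{x})^2\}=\frac{1}{n^2}\sum_{i=1}^n\frac{1}{\tau_i}.
\end{align*}
It seeks the least $\beta$ for which some $(\ell,\beta)$-admissible contract has an individually rational equilibrium with $\E\{(x-\hat{x})^2\}\leq\epsilon$.\footnote{In the final propositions of~\cite{FSC}, $\epsilon$ plays the role of the variance of a single measurement, which is $n\epsilon$ in the present notation.} For symmetric games, it is assumed that $\tau^*=1/(n\epsilon)$ is an interior point of $\mathcal{T}$, and
\begin{align*}
b=\frac{2n}{n-1}\tau^*c'(\tau^*)>0,\qquad k=c(\tau^*)-\ell .
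\end{align*}
The next assumption is used only where it is invoked.

\begin{assumption}\label{asm:extra}
The mapping $\chi(\tau)=\tau c'(\tau)$ is convex and $\tau^*\geq4\tau^0$.
\end{assumption}

Both convexity conditions hold for a constant cost per sample, for $c(\tau)=\tau^d$ with $d\geq1$, and for the example in~\cite{FSC}.

\section{Compensation Based on Proximity to the Average}\label{sec:results}
Consider the contract
\begin{align}\label{eqn:contract}
\pi_i(y)=\delta+W\,\frac{\one\{i\in\mathcal{W}(y)\}}{\max(1,|\mathcal{W}(y)|)},
\end{align}
where the set of winners is
\begin{align*}
\mathcal{W}(y)=\Big\{i:|y_i-\hat{x}|=\min_j|y_j-\hat{x}|\leq t\sqrt{(n-1)\epsilon}\Big\}.
\end{align*}
Its parameters are the base payment $\delta$, the prize $W>0$, and the radius $t\in[1,\infty]$. It is $(\delta,n\delta+W)$-admissible.

Some notation is needed for its analysis. Let $g$ be a standard Gaussian variable and $\phi$ its density. Given a profile $(\tau_i)_{i=1}^n$, define the shares and the standardized residuals
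\begin{align*}
q_i=\frac{\tau_i}{\sum_j\tau_j},\qquad Z_i=\sqrt{\frac{\tau_i}{1-q_i}}\Big(y_i-\sum_jq_jy_j\Big).
\end{align*}
With $g_i=\sqrt{\tau_i}w_i$ and $\xi=\sum_j\sqrt{q_j}g_j$, it follows that
\begin{align}\label{eqn:Z}
Z_i=\frac{X_i}{\sqrt{1-q_i}},\qquad X_i=g_i-\sqrt{q_i}\,\xi .
\end{align}
Hence, the $Z_i$ are standard Gaussian, with correlations
\begin{align*}
\rho_{ij}=-\sqrt{\frac{q_iq_j}{(1-q_i)(1-q_j)}},\qquad i\neq j.
\end{align*}
Let $T_q=\min_i|Z_i|$, and write $T$ for $T_q$ when all $q_i=1/n$. Define
\begin{align*}
F(t)&=\Prob\{T\leq t\},\\
K(t)&=\E\{(1-T^2)\one\{T\leq t\}\},\\
\kappa&=K(\infty)=1-\E\{T^2\}.
\end{align*}
The variable $T$ has no atoms and has support $[0,\infty)$. Thus, $K$ is continuous, increases on $[0,1]$, and decreases strictly to $\kappa$ on $[1,\infty)$. Since $T\leq|Z_1|$, the constant $\kappa$ is non-negative, and it is zero only for $n=2$.

Unilateral deviations have a simple effect on the residuals. Let $S=\sum_{j\neq i}\tau_j$ and $\bar y_{-i}=\sum_{j\neq i}\tau_jy_j/S$. Then
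\begin{align}\label{eqn:split}
Z_i=\frac{y_i-\bar y_{-i}}{\sqrt{1/\tau_i+1/S}},\qquad Z_j=\zeta_j+\rho_{ij}Z_i,
\end{align}
where $\zeta_j$ is a multiple of $y_j-\bar y_{-i}$. The vector $\zeta=(\zeta_j)_{j\neq i}$ is independent of $(y_i,\bar y_{-i})$. Suppose that sensor $i$ alone moves to precision $\tau$, while the coefficients defining $Z$ are kept fixed. Then the law of $\zeta$ is unchanged and $Z_i$ is distributed as $g/r_i(\tau)$, where
\begin{align}\label{eqn:r}
r_i(\tau)=\sqrt{\frac{\tau(\tau_i+S)}{\tau_i(\tau+S)}},\qquad r_i'(\tau_i)=\frac{1-q_i}{2\tau_i}.
\end{align}
The mapping $r_i$ is increasing and concave, and $r_i(\tau_i)=1$.

\begin{proposition}\label{prop:eq}
In a symmetric game, let $K(t)>0$ and $W=nb/K(t)$. Then $(\tau^*)_{i=1}^n$ is an equilibrium of~\eqref{eqn:contract}, and it is the only symmetric equilibrium. It is individually rational if and only if
\begin{align}\label{eqn:IR}
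\delta+bF(t)/K(t)\geq c(\tau^*).
\end{align}
\end{proposition}

\begin{IEEEproof}
Define $Z$ relative to a common precision $\tau_c$, and set $s=t\sqrt{\tau_c/\tau^*}$. The prize goes to the smallest $|Z_i|$, provided that it is at most $s$. By~\eqref{eqn:split}, the expected share of sensor $i$ given $Z_i=z$ is $G(z)\one\{|z|\leq s\}$. Here, $G\equiv1/2$ for $n=2$ and, for $n\geq3$,
\begin{align*}
G(z)=\Prob\Big\{\Big|\zeta_j-\frac{z}{n-1}\Big|>|z|\ \text{for all } j\neq i\Big\}.
\end{align*}
For $z\geq0$, the interval that the $\zeta_j$ must avoid is $z[\frac{1}{n-1}-1,\frac{1}{n-1}+1]$, which expands with $z$. Also, $\zeta$ and $-\zeta$ have the same law. Therefore, $G$ is even and non-increasing in $|z|$.

If sensor $i$ chooses $\tau$, its expected share is $\Gamma(r_i(\tau))$, where $\Gamma(r)=\E\{G(g/r)\one\{|g|\leq rs\}\}$. By the monotonicity of $G$, the function $\Gamma$ is a non-negative mixture of functions $r\mapsto\Prob\{|g|\leq rz\}$, so it is concave and non-decreasing. Consequently, the payoff is concave in $\tau$. Differentiating the Gaussian density and using symmetry among the sensors gives
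\begin{align*}
\Gamma'(1)=\int_{-s}^sG(z)(1-z^2)\phi(z)\,\mathrm{d}z=\frac{K(s)}{n}.
\end{align*}
By~\eqref{eqn:r}, the derivative of the payoff at $\tau=\tau_c$ is
\begin{align}\label{eqn:marginal}
\frac{(n-1)WK(s)}{2n^2\tau_c}-c'(\tau_c).
\end{align}
This vanishes at $\tau_c=\tau^*$, which is thus an equilibrium.

The integrand above is non-increasing on $[0,1]$, so $K(s)/s$ is non-increasing on $(0,1]$. As $K$ is positive and decreasing on $[1,\infty)$, the ratio $K(s)/s^2$ is strictly decreasing on $(0,\infty)$. Hence,~\eqref{eqn:marginal} is strictly decreasing in $\tau_c$. The same holds for $t=\infty$, where $K(s)=\kappa>0$. Thus,~\eqref{eqn:marginal} is positive below $\tau^*$ and negative above it, which excludes all other symmetric equilibria, including zero effort. Finally, the expected payment at $\tau^*$ is $\delta+WF(t)/n$, which gives~\eqref{eqn:IR}.
\end{IEEEproof}

Attention is now turned to arbitrary contracts. For a given profile, set $b_i=2\tau_ic_i'(\tau_i)/(1-q_i)$ if sensor $i$ is active and $b_i=0$ if it is idle.

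\begin{proposition}\label{prop:dual}
Let $(\tau_i)_{i=1}^n$ be an individually rational equilibrium of an $(\ell,\beta)$-admissible contract. Let $\nu\geq0$ and $\theta_i\geq0$, with $\theta_i=0$ for idle sensors. Then
\begin{multline}\label{eqn:dual}
\sum_i\theta_ib_i+\nu\sum_i(c_i(\tau_i)-\ell)\\
\leq(\beta-n\ell)\,\E\Big\{\max_i\big(\nu+\theta_i(1-Z_i^2)\big)_+\Big\}.
\end{multline}
\end{proposition}

\begin{IEEEproof}
Let $s_i=\pi_i-\ell$, so that $s_i\geq0$ and $\sum_is_i\leq\beta-n\ell$. As $s_i$ is bounded, its expectation can be differentiated through the density. For an active sensor, this gives
\begin{align}\label{eqn:foc}
\E\{s_i(y)(1-g_i^2)\}=2\tau_ic_i'(\tau_i)\quad\text{for every }x.
\end{align}
As in the classical minimax argument for a normal mean, draw $x$ independently from $\mathcal{N}(0,M^2)$, and denote the resulting expectation by $\E_M$. Observing $y$ is equivalent to observing $X$ and $x+\xi/(\sum_j\tau_j)^{1/2}$, and $X$ is independent of $(x,\xi)$. Given $y$, the variable $\xi$ is therefore Gaussian with variance $1-e_M$ and with a mean whose second moment is $e_M=1/(1+M^2\sum_j\tau_j)$. Since $g_i=X_i+\sqrt{q_i}\xi$, the difference between $\E_M\{1-g_i^2\,|\,y\}$ and
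\begin{align*}
1-X_i^2-q_i=(1-q_i)(1-Z_i^2)
\end{align*}
tends to zero in mean absolute value as $M\to\infty$. Hence, $\E_M\{s_i(1-Z_i^2)\}\to b_i$. Individual rationality gives $\E_M\{s_i\}\geq c_i(\tau_i)-\ell$. Moreover, for every $y$,
\begin{multline*}
\sum_is_i\big(\nu+\theta_i(1-Z_i^2)\big)\\
\leq(\beta-n\ell)\max_i\big(\nu+\theta_i(1-Z_i^2)\big)_+ .
\end{multline*}
The law of $Z$ does not depend on $M$. Taking expectations and letting $M\to\infty$ proves~\eqref{eqn:dual}.
\end{IEEEproof}

When the floor covers the cost of zero effort, for instance when $\ell=f_i(0)=0$, these inequalities are also sufficient. The following result is a counterpart, for residuals, of the characterization in~\cite{Kirkegaard}. It does not require symmetry.

\begin{proposition}\label{prop:hetero}
Let $\ell\geq c_i(\tau_i^0)$ for all $i$. The least $\beta$ for which a given profile is an individually rational equilibrium of an $(\ell,\beta)$-admissible contract is $n\ell+V$, where
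\begin{align*}
V=\max_{\theta\geq0,\ \sum_i\theta_i=1}\ \frac{\sum_i\theta_ib_i}{\E\{\max_i\theta_i(1-Z_i^2)_+\}}.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Necessity follows from~\eqref{eqn:dual} with $\nu=0$, as discarding the weights of idle sensors cannot decrease the ratio.

For sufficiency, consider the vectors $(\E\{s_i(Z)(1-Z_i^2)_+\})_{i=1}^n$ generated by Borel functions $s_i\geq0$ with $\sum_is_i\leq V$. They form a convex set, which is compact by weak-$*$ compactness in $L^\infty$. Its support function at $\theta\in\mathbb{R}^n$ is $V\E\{\max_i(\theta_i)_+(1-Z_i^2)_+\}\geq\sum_i\theta_ib_i$. By separation, the set contains $(b_i)_{i=1}^n$. Take corresponding functions $s_i$, set $s_i=0$ where $|Z_i|>1$, and pay $\pi_i=\ell+s_i(Z)$.

A deviation of sensor $i$ to $\tau$ multiplies the law of $Z$ by $re^{-(r^2-1)Z_i^2/2}$, where $r=r_i(\tau)$. For $|z|\leq1$,
\begin{align*}
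re^{-(r^2-1)z^2/2}\leq r^{1-z^2}\leq1+(1-z^2)(r-1).
\end{align*}
The expected payment therefore rises by at most $b_i(r-1)$. For an idle sensor, this is zero. For an active sensor,~\eqref{eqn:r} and convexity give
\begin{align*}
b_i(r-1)\leq c_i'(\tau_i)(\tau-\tau_i)\leq c_i(\tau)-c_i(\tau_i).
\end{align*}
Thus, the profile is an equilibrium. It is individually rational because zero effort already yields a non-negative payoff.
\end{IEEEproof}

To optimize over profiles, the dependence of $T_q$ on $q$ must be controlled. Two elementary estimates are recorded first.

\begin{proposition}\label{prop:elementary}
For $i\neq j$,
\begin{align}\label{eqn:two}
\E\{\min(Z_i^2,Z_j^2)\}=1-\frac{2}{\pi}\sqrt{1-\rho_{ij}^2}.
\end{align}
For a non-empty proper subset $J$ of the sensors,
\begin{align}\label{eqn:many}
\E\Big\{\min_{j\in J}Z_j^2\Big\}\leq\frac{\pi\,(1-\sum_{j\in J}q_j)^{-1/2}}{\big(\sum_{j\in J}\sqrt{1-q_j}\big)^2}.
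\end{align}
In particular, $1-\kappa=O(n^{-2})$ and
\begin{align}\label{eqn:kappa}
\kappa\geq\frac{2\sqrt{n(n-2)}}{\pi(n-1)},\qquad 1-\kappa\leq\frac{\pi n^{3/2}}{(n-1)^3}.
\end{align}
\end{proposition}

\begin{IEEEproof}
Note that $2\min(Z_i^2,Z_j^2)=Z_i^2+Z_j^2-|Z_i-Z_j||Z_i+Z_j|$ and that the last two factors are independent. This gives~\eqref{eqn:two}.

The covariance of $(X_j)_{j\in J}$ is at most the identity and has determinant $1-\sum_{j\in J}q_j$. Its density is therefore at most $(1-\sum_{j\in J}q_j)^{-1/2}$ times the standard Gaussian density. By log-concavity of the tail, $\Prob\{|g|>s\}\leq e^{-s\sqrt{2/\pi}}$. Integrating the resulting bound on $2s\Prob\{\min_{j\in J}|Z_j|>s\}$ over $s>0$ gives~\eqref{eqn:many}. For the remaining claims, take $q_i=1/n$ and use~\eqref{eqn:two}, as well as~\eqref{eqn:many} with $|J|=n-1$ and $|J|=\lfloor n/2\rfloor$.
\end{IEEEproof}

The inequality of the shares is measured by
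\begin{align*}
A_1(q)=\frac{1}{n^2}\sum_i\frac{1}{q_i},\qquad A_2(q)=\frac{n-1}{n}\sum_i\frac{q_i}{1-q_i}.
\end{align*}
By Jensen's inequality, both are at least one, with equality for equal shares.

\begin{proposition}[Comparison with Equal Shares]\label{prop:compare}
For all $n\geq2$, all $t\in(0,\infty)$, and all positive shares $q$,
\begin{multline*}
\E\{(t^2-T_q^2)_+\}\leq\E\{(t^2-T^2)_+\}\\
+\kappa\big(A_1(q)A_2(q)-1\big).
\end{multline*}
\end{proposition}

\begin{IEEEproof}
For $n=2$, the law of $T_q$ does not depend on $q$. Let $n\geq3$ and $H(q)=\E\{\min(t^2,T_q^2)\}$. Since $A_1+A_2-2\leq A_1A_2-1$, it suffices to show that equal shares minimize $H+\kappa(A_1+A_2)$. This function is continuous on the open simplex and tends to infinity at its boundary, so it has a minimizer $q$.

Suppose that these shares are not all equal. Label the sensors so that $q_1$ is the largest and $q_2<q_1$ is the smallest. Put
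\begin{align*}
Q&=q_1+q_2,&\sigma&=\sqrt{1-Q},\\
u&=\sqrt{q_1q_2},&v&=\sqrt{(1-q_1)(1-q_2)},
\end{align*}
and note that
\begin{align}\label{eqn:basic}
2u\leq Q,\quad\sigma\leq v\leq1-Q/2,\quad q_1\leq Q(1-q_2).
\end{align}
A dot denotes the derivative with respect to $q_1$ when $Q$ and $q_3,\dots,q_n$ are held fixed. It is shown that $\dot H+\kappa(\dot A_1+\dot A_2)>0$, which contradicts minimality.

\emph{Step 1: Coordinates.} Define
\begin{align*}
g_+&=\frac{\sqrt{q_1}g_1+\sqrt{q_2}g_2}{\sqrt{Q}},&D&=\frac{\sqrt{q_2}g_1-\sqrt{q_1}g_2}{\sqrt{Q}},\\
g_-&=\frac{1}{\sigma}\sum_{j\geq3}\sqrt{q_j}g_j,&Y&=\sigma g_+-\sqrt{Q}g_-,
\end{align*}
and $N_j=g_j-\sqrt{q_j}g_-/\sigma$ for $j\geq3$. Then $Y$, $D$, and $N=(N_j)_{j\geq3}$ are independent, and $Y$ and $D$ are standard Gaussian. Their joint law does not depend on how $Q$ is divided. Substitution in~\eqref{eqn:Z} gives
\begin{align*}
Z_1&=Y\cos\omega_1+D\sin\omega_1,\\
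Z_2&=Y\cos\omega_2-D\sin\omega_2,\\
Z_j&=\frac{N_j-Y\sqrt{Qq_j}/\sigma}{\sqrt{1-q_j}},\qquad j\geq3,
\end{align*}
where $\omega_1,\omega_2\in(0,\pi/2)$ satisfy $\cot\omega_1=\sigma\sqrt{q_1/q_2}$ and $\cot\omega_2=\sigma\sqrt{q_2/q_1}$. Differentiating these relations yields
\begin{align*}
\dot\omega_1=-\frac{\sigma}{2u(1-q_1)},\qquad\dot\omega_2=\frac{\sigma}{2u(1-q_2)}.
\end{align*}
Let $m=\min(t,|Z_3|,\dots,|Z_n|)$. This is a function of $(Y,N)$. As $q_j\leq q_1$, it is Lipschitz in $Y$ with constant
\begin{align*}
L=\frac{1}{\sigma}\sqrt{\frac{Qq_1}{1-q_1}}.
\end{align*}
Now $H=\E\{\min(m^2,Z_1^2,Z_2^2)\}$. Let $E_0$, $E_1$, and $E_2$ be the events on which $m$, $|Z_1|$, and $|Z_2|$, respectively, is the smallest of the three. Ties have probability zero. Write $Z_i'=\partial Z_i/\partial\omega_i$ and $H_i=\E\{2Z_iZ_i'\one_{E_i}\}$. By dominated convergence, $\dot H=H_1\dot\omega_1+H_2\dot\omega_2$, that is,
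\begin{align}\label{eqn:Hdot}
-\dot H=\frac{\sigma}{2u}\bigg[\frac{H_1-H_2}{1-q_2}+\frac{(q_1-q_2)H_1}{v^2}\bigg].
\end{align}

\emph{Step 2: The difference $H_1-H_2$.} Rotating $(Y,D)$ does not change $H$. The generator $D\partial_Y-Y\partial_D$ of the rotations maps $Z_1$ to $Z_1'$ and $Z_2$ to $-Z_2'$. Differentiating at zero angle therefore gives
\begin{align*}
H_1-H_2=-\E\{2m\,(\partial_Ym)\,D\,\one_{E_0}\}.
\end{align*}
Given $(Y,N)$, the event $E_0$ is $\{D\notin I_1\cup(-I_2)\}$, where $I_i$ is the interval with centre $-Y\cot\omega_i$ and half-length $m\csc\omega_i$. If $I_1$ were replaced by $I_2$, this event would be symmetric in $D$, and $D$ would have zero mean on it. Since $|z|\phi(z)\leq\phi(1)$, it follows that $|\E\{D\one_{E_0}\,|\,Y,N\}|$ is at most $\phi(1)$ times the length of the symmetric difference of $I_1$ and $I_2$.

That length is at most twice the larger of the difference of the centres and the difference of the half-lengths. Furthermore, $\csc\omega=\sqrt{1+\cot^2\omega}$ gives
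\begin{align*}
|\csc\omega_1-\csc\omega_2|\leq\cot\omega_1-\cot\omega_2=\sigma(q_1-q_2)/u.
\end{align*}
With $\mu=\E\{m\max(|Y|,m)\}$, this shows that
\begin{align*}
|H_1-H_2|\leq4\phi(1)L\mu\,\sigma(q_1-q_2)/u.
\end{align*}
By~\eqref{eqn:basic}, $\sigma^2L/(1-q_2)\leq\sqrt{Qq_1/(1-q_2)}\leq Q$ and $\sigma/(2uv^2)\leq Q/(4u^2v)$. Setting $h=(H_1)_+$ and substituting in~\eqref{eqn:Hdot} yields
\begin{align}\label{eqn:loss}
-\dot H\leq\frac{(q_1-q_2)Q}{u^2}\Big[2\phi(1)\mu+\frac{h}{4v}\Big].
\end{align}

\emph{Step 3: The penalty.} Direct differentiation and the inequality of arithmetic and geometric means give
\begin{align}
\dot A_1+\dot A_2&=(q_1-q_2)\bigg[\frac{Q}{n^2u^4}+\frac{n-1}{n}\,\frac{2-Q}{v^4}\bigg]\nonumber\\
&\geq\frac{2(q_1-q_2)}{nu^2v^2}\sqrt{\frac{n-1}{n}Q(2-Q)}.\label{eqn:gain}
\end{align}
Dividing~\eqref{eqn:loss} by~\eqref{eqn:gain} and using $v\leq1-Q/2$ shows that $-\dot H\leq n\sqrt{n/(n-1)}\,\Lambda\,(\dot A_1+\dot A_2)$, where
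\begin{align*}
\Lambda=\frac{\phi(1)}{4}\,\mu\sqrt{Q(2-Q)^3}+\frac{h}{16}\sqrt{Q(2-Q)}.
\end{align*}
In view of the first bound in~\eqref{eqn:kappa}, it remains to prove that
\begin{align}\label{eqn:goal}
\Lambda<\Lambda_n:=\frac{2}{\pi n}\sqrt{\frac{n-2}{n-1}}.
\end{align}

\emph{Step 4: The constants.} Let $\bar m=\E\{m^2\}^{1/2}$. For $\lambda\geq1$, both $m^2$ and $m|Y|$ are at most $\lambda m^2+Y^2/(4\lambda)$, so
\begin{align}\label{eqn:mu}
\mu\leq\lambda\bar m^2+1/(4\lambda).
\end{align}
The variables $Z_1$ and $Z_1'$ are independent and standard, and $|Z_1|\leq m$ on $E_1$. Hence,
\begin{align*}
h&\leq\E\{(2Z_1Z_1')_+\}=2/\pi,\\
h&\leq2\E\{m|Z_1'|\one\{Z_1Z_1'>0\}\}\leq\sqrt2\,\bar m,
\end{align*}
where the last step is the Cauchy--Schwarz inequality. As $Q(2-Q)^3\leq27/16$ and $Q(2-Q)\leq1$, the first of these bounds and~\eqref{eqn:mu} with $\lambda=1$ give
\begin{align}\label{eqn:small}
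\Lambda\leq0.07859\,(\bar m^2+1/4)+0.03979.
\end{align}

For $n=3$, $\bar m\leq1$, so $\Lambda<0.139<0.15<\Lambda_3$.

For $n\geq4$, maximality of $q_1$ implies $1-q_3\geq2q_4$ and $1-q_4\geq2q_3$. Thus, $\rho_{34}^2\leq1/4$, and~\eqref{eqn:two} gives $\bar m^2\leq1-\sqrt3/\pi<0.4487$. By~\eqref{eqn:small}, $\Lambda<0.0948$. This settles $n=4,5,6$, because $\Lambda_4>\Lambda_5>\Lambda_6>0.0949$.

Finally, let $n\geq7$. For $j\geq3$, $q_j\leq1/2$ and so $\sqrt{1-q_j}\geq1-0.6q_j$. Applying~\eqref{eqn:many} with $J=\{3,\dots,n\}$ gives
\begin{align*}
\bar m\leq\sqrt{\pi}\,Q^{-1/4}/(n-2.6).
\end{align*}
As $\bar m<0.67$, choosing $\lambda=\max(1,1/(2\bar m))$ in~\eqref{eqn:mu} shows that $\mu\leq1.05\,\bar m$. The functions $Q^{1/4}(2-Q)^{3/2}$ and $Q^{1/4}(2-Q)^{1/2}$ are maximized at $Q=2/7$ and $Q=2/3$, where they are less than $1.642$ and $1.044$, respectively. Therefore,
\begin{align*}
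\Lambda&\leq\frac{\sqrt\pi}{n-2.6}\bigg[\frac{1.05\,\phi(1)}{4}\,1.642+\frac{\sqrt2}{16}\,1.044\bigg]\\
&<\frac{0.35}{n-2.6}<\frac{0.56}{n}<\frac{0.58}{n}<\Lambda_n.
\end{align*}
This establishes~\eqref{eqn:goal} for all $n\geq3$.
\end{IEEEproof}

The remainder of the section concerns symmetric games. The parameters of~\eqref{eqn:contract} are selected according to three cases.
\begin{enumerate}
\item[(a)] If $\kappa k\geq b$, take $t=\infty$ and $\delta=c(\tau^*)-b/\kappa$.
\item[(b)] If $\kappa k<b$ and $K(1)k>F(1)b$, take $\delta=\ell$ and let $t\in(1,\infty)$ solve $K(t)k=F(t)b$.
\item[(c)] If $K(1)k\leq F(1)b$, take $t=1$ and $\delta=\ell$.
\end{enumerate}
Exactly one case applies. In case~(b), the solution exists and is unique because $Kk-Fb$ decreases strictly and continuously from a positive value to $\kappa k-b<0$. In each case, set
\begin{align}\label{eqn:beta}
W=nb/K(t),\qquad\beta^*=n\delta+W.
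\end{align}
In case~(a), $\beta^*=nc(\tau^*)$. In cases~(b) and~(c), either $WF(t)=nk$ or $t=1$, so that
\begin{align}
W\,\E\{(t^2-T^2)_+\}&=WK(t)+(t^2-1)WF(t)\nonumber\\
&=nb+(t^2-1)nk.\label{eqn:tight}
\end{align}

\begin{proposition}[Fundamental Budget Requirement]\label{prop:lower}
Consider a symmetric game satisfying Assumption~\ref{asm:extra}. If an $(\ell,\beta)$-admissible contract has an individually rational equilibrium with $\E\{(x-\hat x)^2\}\leq\epsilon$, then $\beta\geq\beta^*$.
\end{proposition}

\begin{IEEEproof}
Let $\bar\tau$ be the mean of the equilibrium precisions. The error constraint reads $\sum_i1/\tau_i\leq n/\tau^*$ or, equivalently, $\bar\tau\geq A_1(q)\tau^*$. In particular, $\bar\tau\geq\tau^*$ and, by convexity,
\begin{align}\label{eqn:cost}
\sum_ic(\tau_i)\geq nc(\tau^*).
\end{align}
Individual rationality then gives $\beta\geq nc(\tau^*)$, which settles case~(a). In cases~(b) and~(c), it must be shown that $\beta-n\ell\geq W$. Note that $\kappa W\leq K(t)W=nb$.

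Suppose first that all the sensors are active. Since $1/(1-q_i)$ increases with $\tau_i$, the sum $\sum_i(\tau_i-\bar\tau)/(1-q_i)$ is non-negative. Also, $\chi'(\bar\tau)\geq c'(\bar\tau)$. Bounding $\chi$ below by its tangent at $\bar\tau$ therefore gives
\begin{align*}
\sum_ib_i&\geq2\sum_i\frac{\chi(\bar\tau)+c'(\bar\tau)(\tau_i-\bar\tau)}{1-q_i}\\
&=\frac{2n^2}{n-1}\,\bar\tau c'(\bar\tau)A_2(q)\geq nb\,A_1(q)A_2(q).
\end{align*}
Apply Proposition~\ref{prop:dual} with $\theta_i=1$ and $\nu=t^2-1$. Using~\eqref{eqn:cost},~\eqref{eqn:tight}, and Proposition~\ref{prop:compare} in turn yields
\begin{align*}
(\beta-n\ell)\,&\E\{(t^2-T_q^2)_+\}\\
&\geq nb\,A_1A_2+(t^2-1)nk\\
&\geq W\big[\E\{(t^2-T^2)_+\}+\kappa(A_1A_2-1)\big]\\
&\geq W\,\E\{(t^2-T_q^2)_+\}.
\end{align*}
The last expectation is positive, so $\beta-n\ell\geq W$.

Suppose now that $j\geq1$ sensors are idle. Each has variance at least $4/\tau^*$, so the variances of the active sensors sum to at most $(n-4j)/\tau^*$. This forces $n>4j$ and hence $n\geq5$. The mean precision $\tilde\tau$ of the active sensors satisfies
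\begin{align*}
\tilde\tau\geq\frac{n-j}{n-4j}\,\tau^*,\qquad\tilde\tau\geq\bar\tau .
\end{align*}
The mapping $\tau\mapsto\chi(\tau)/(1-\tau/(n\bar\tau))$ is convex for $\tau<n\bar\tau$, being a product of non-negative increasing convex functions. Apply Proposition~\ref{prop:dual} with $\nu=0$ and $\theta_i=1$ for the active sensors. As the expectation in~\eqref{eqn:dual} is then at most one, Jensen's inequality gives
\begin{align*}
\beta-n\ell&\geq\sum_ib_i\geq(n-j)\frac{2n}{n-1}\chi(\tilde\tau)\\
&\geq b\,\frac{(n-j)^2}{n-4j}\geq b\,\frac{(n-1)^2}{n-4}.
\end{align*}
For $n\geq5$, $\pi n^{3/2}\leq(2n+1)(n-1)$. The second bound in~\eqref{eqn:kappa} thus implies
\begin{align*}
\kappa\geq1-\frac{2n+1}{(n-1)^2}=\frac{n(n-4)}{(n-1)^2}.
\end{align*}
Consequently, $\beta-n\ell\geq nb/\kappa\geq W$.
\end{IEEEproof}

The main result can now be stated.

\begin{proposition}[Budget-Optimal Contract]\label{prop:main}
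Consider a symmetric game with $n\geq2$ satisfying Assumptions~\ref{asm:gauss}--\ref{asm:extra}, and let $\ell\in\mathbb{R}$. The least $\beta$ for which an $(\ell,\beta)$-admissible contract has an individually rational equilibrium with $\E\{(x-\hat x)^2\}\leq\epsilon$ is $\beta^*$ in~\eqref{eqn:beta}, which equals~\eqref{eqn:main}. It is attained by~\eqref{eqn:contract}, with the parameters in (a)--(c), at the unique symmetric equilibrium of that contract. Moreover, $\beta^*=nc(\tau^*)$ if and only if
\begin{align}\label{eqn:threshold}
n\geq3\quad\text{and}\quad\ell\leq c(\tau^*)-\frac{2n\,\tau^*c'(\tau^*)}{(n-1)\kappa}.
\end{align}
In that case, the payments sum to $nc(\tau^*)$ for every $y$.
\end{proposition}

\begin{IEEEproof}
In each case, $\delta\geq\ell$, so the contract is $(\ell,\beta^*)$-admissible. Condition~\eqref{eqn:IR} holds with equality in cases~(a) and~(b), and it is the defining inequality of case~(c). By Proposition~\ref{prop:eq}, $(\tau^*)_{i=1}^n$ is an individually rational equilibrium, and its error is $\epsilon$. Proposition~\ref{prop:lower} gives optimality.

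Applying Proposition~\ref{prop:dual} to this equilibrium shows that $\beta^*$ is at least the right-hand side of~\eqref{eqn:main}. Equality follows from~\eqref{eqn:tight} in cases~(b) and~(c), and by letting $t\to\infty$ in case~(a).

Condition~\eqref{eqn:threshold} is case~(a), in which the prize is always awarded. In the other two cases, $F(t)<1$ and~\eqref{eqn:IR} gives $W>WF(t)\geq nk$. Thus, $\beta^*>nc(\tau^*)$.
\end{IEEEproof}

Assumption~\ref{asm:extra} is not used in case~(a). Since $\kappa=1-O(n^{-2})$, the fine that must be collectable in that case approaches $2\tau^*c'(\tau^*)-c(\tau^*)$ as $n$ grows with $\tau^*$ fixed.

\begin{corollary}[Fundamental Performance Limit]
Consider a symmetric game with $f(0)=0$ and $\chi$ convex. Let $\tau_\beta\in\mathcal{T}$ satisfy $\tau_\beta\geq4\tau^0$ and
\begin{align*}
\tau_\beta\,c'(\tau_\beta)=\frac{n-1}{2n^2}\,\E\{(1-T^2)_+\}\,\beta .
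\end{align*}
The least mean square error over all individually rational equilibria of all $(0,\beta)$-admissible contracts is $1/(n\tau_\beta)$.
\end{corollary}

\begin{IEEEproof}
With $\ell=c(\tau^0)=0$, convexity gives $k\leq\tau^*c'(\tau^*)<b$. As $K(1)<F(1)$, case~(c) applies and $\beta^*=nb/K(1)$. This is strictly increasing in $\tau^*$ and equals $\beta$ at $\tau^*=\tau_\beta$. The claim follows from Proposition~\ref{prop:main}.
\end{IEEEproof}

\begin{remark}[Role of the Floor]
Without a floor, a hard budget costs nothing for $n\geq3$. By the redistribution device used in~\cite{DKPV}, the payments $\delta_i-\gamma_i(y_i-y_{i+1})^2+\gamma_{i+1}(y_{i+1}-y_{i+2})^2$, with indices modulo $n$, have a constant sum and provide the same incentives as those of~\cite{FSC} after rescaling $\gamma_i$. It is the combination of the floor and the cap that changes the optimal contract.
\end{remark}

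\begin{remark}[Role of the Noise Law]
Knowledge of the variances alone is not enough when payments are bounded. Let the $w_i$ be independent, equal to $\pm M$ with probability $\eta(a_i)/(2M^2)$ each, and zero otherwise. Effort then changes the expected payment by at most $(\beta-n\ell)\eta(0)/M^2$. For fixed $\ell$ and $\beta$, all equilibrium efforts tend to zero as $M\to\infty$.
\end{remark}

\begin{remark}[Dominant Strategies]
No admissible contract makes a precision $\tau_i>\tau_i^0$ dominant. If it did,~\eqref{eqn:foc} would hold on an open set of precisions of the other sensors. Its left-hand side is real-analytic in these precisions, so it would hold on all of $(0,\infty)^{n-1}$. The proof of Proposition~\ref{prop:dual} would then give $2\tau_ic_i'(\tau_i)/(1-q_i)\leq\beta-n\ell$ throughout that set, which fails as $q_i\to1$.
\end{remark}

\section{Numerical Example}\label{sec:example}
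Take the example of~\cite{FSC}, with $f(a)=e^a$, $\eta(a)=1/(1+a)$, and $\alpha=1$, and let the noise be Gaussian. Then $c(\tau)=e^{\tau-1}$ and $\tau^0=1$. Let $n=3$ and $\epsilon=1/12$, so that $\tau^*=4$ and Assumption~\ref{asm:extra} holds. All payments are expressed in units of $c(\tau^*)=e^3$, in which $b=12$.

For three sensors, $T=R\sin\vartheta$, where $R^2$ is chi-squared with two degrees of freedom and $\vartheta$ is independent and uniform on $[0,\pi/6]$. Hence, $\kappa=3\sqrt3/(2\pi)\approx0.827$. Numerical integration gives $K(1)\approx0.836$ and $F(1)\approx0.977$.

The quadratic contract of~\cite{FSC} pays $7-6Z_i^2$ to sensor $i$. Its expected budget is $3$, but its realized total is $21-9R^2$, which exceeds $3$ with probability $1-e^{-1}\approx0.63$. Each sensor is fined with probability approximately $0.28$, and the fines are unbounded.

By Proposition~\ref{prop:main}, a budget of $3$ can be met with certainty precisely when a fine of $12/\kappa-1\approx13.51$ can be collected. The sensor closest to the average then receives approximately $30.02$, and the other two pay that fine. Case~(b) applies for floors between approximately $-13.51$ and $-13.03$. For higher floors, $\beta^*\approx3\ell+43.1$. In particular, a planner that cannot levy fines must hold about fourteen times the expected budget of the quadratic contract, whichever contract it uses.

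\section{Conclusions and Future Work}\label{sec:conclusions}
The least hard budget for a prescribed estimation error was determined for identical Gaussian sensors, under the convexity and accuracy conditions of Assumptions~\ref{asm:convex} and~\ref{asm:extra}, for every number of sensors $n\geq2$ and every payment floor. A contest for the measurement closest to the average is optimal, and it meets the optimal expected budget with certainty exactly when~\eqref{eqn:threshold} holds. The desired equilibrium is the only symmetric one, but the existence of additional asymmetric equilibria of this contest has not been ruled out. That question, mixed strategies, and heterogeneous sensors with binding participation constraints are left for future work.

\begin{thebibliography}{99}
\bibitem{FSC} F.~Farokhi, I.~Shames, and M.~Cantoni, ``Budget-constrained contract design for effort-averse sensors in averaging based estimation,'' arXiv:1509.08193, 2015.
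\bibitem{FSC2} F.~Farokhi, I.~Shames, and M.~Cantoni, ``Optimal contract design for effort-averse sensors,'' \emph{International Journal of Control}, vol.~93, pp.~738--745, 2020.
\bibitem{CDP} Y.~Cai, C.~Daskalakis, and C.~H. Papadimitriou, ``Optimum statistical estimation with strategic data sources,'' in \emph{Proc. Conference on Learning Theory}, 2015.
\bibitem{CGGH} K.~Chen, D.~Ghavidel, V.~Gupta, and Y.-F. Huang, ``Distributed estimation in the presence of strategic data sources,'' arXiv:1908.04780, 2019.
\bibitem{CCK} K.~Chen, A.~Clinton, and K.~Kandasamy, ``Incentivizing truthful submissions in a data marketplace for mean estimation,'' arXiv:2502.16052, 2025.
\bibitem{DKPV} F.~E. Dorner, N.~Konstantinov, G.~Pashaliev, and M.~Vechev, ``Incentivizing honesty among competitors in collaborative learning and optimization,'' arXiv:2305.16272, 2023.
\bibitem{Azrieli} Y.~Azrieli, ``Monitoring experts,'' \emph{Theoretical Economics}, vol.~16, pp.~1313--1350, 2021.
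\bibitem{Wu} F.~Wu, ``Incentivizing information acquisition,'' arXiv:2410.13978, 2024, revised 2026.
\bibitem{Holmstrom} B.~Holmstr\"om, ``Moral hazard and observability,'' \emph{Bell Journal of Economics}, vol.~10, pp.~74--91, 1979.
\bibitem{Kirkegaard} R.~Kirkegaard, ``Contest design with stochastic performance,'' \emph{American Economic Journal: Microeconomics}, vol.~15, no.~1, 2023.
\bibitem{DRZ} M.~Drugov, D.~Ryvkin, and J.~Zhang, ``Tournaments with a standard,'' arXiv:2412.01139, 2024.
\bibitem{Litvak} A.~E. Litvak, ``Around the simplex mean width conjecture,'' in \emph{Analytic Aspects of Convexity}. Springer, 2018.
\bibitem{Kunisky} D.~Kunisky, ``A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture,'' arXiv:2605.02023, 2026.
\end{thebibliography}

\end{document}
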